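# The Best Norm for Uniform Convergence in Random Feature Models

Claude

*Autonomous unpublished manuscript*

## Abstract

Yang, Bai and Mei (2021) computed two uniform convergence bounds over Euclidean balls in the random feature model, and found both to be far from the risk of the minimum norm interpolator. We determine how much of this gap a better norm can remove. In the kernel regime, we find the exact optimum over all norms of 1) classical uniform convergence and 2) uniform convergence over interpolators of noisy data. One explicit norm attains both optima. It stops the classical bound from diverging on noisy data, and it gives the interpolator bound the correct rate on noiseless data. The other gaps survive for every norm. In particular, constant slack in the radius always leaves a constant excess risk on noisy data. We then show that this last barrier depends on the activation being fixed. For a rapidly oscillating activation with the same Gaussian equivalent model, we construct a norm for which any constant slack still certifies benign overfitting.

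## 1 Introduction

A norm-based generalization argument has two steps. It places the learned predictor in a ball, and then it controls the worst predictor in that ball. The first step is usually accurate only up to a constant factor. The choice of norm belongs to the analyst, and need not match the norm that the algorithm minimizes.

Yang et al. (2021) measured what this argument loses in the random feature model. They used the Euclidean ball whose squared radius is $\alpha>1$ times that of the minimum norm interpolator. They found that the resulting bounds have the wrong dependence on the sample size. This could be a defect of uniform convergence, or only of the Euclidean norm, which leads to the following question.

> **Question:** How small can the gap between uniform convergence and the risk be made by choosing the norm?

We allow every norm on the output weights. It may depend on the random features, the sample size, the noise level and the signal strength. It may not depend on the training set or on the direction of the target. We compare three quantities:

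- $\mathcal U_\star$: classical uniform convergence, for the best norm.
- $\mathcal T_\star$: uniform convergence over interpolators, for the best norm.
- $\mathcal R$: the risk of the minimum norm interpolator.

The table gives their orders for large $\psi=\lim n/d$ and noise variance $\tau^2$. The Euclidean column lists the exponents that Yang et al. inferred numerically from their formulae.

| Setting | Bound | Euclidean norm | Best norm | Excess risk |
|---|---|---|---|---|
| $\tau>0$ | classical | $\psi^{1/2}$ | $1$ | $\psi^{-1}$ |
| $\tau>0$ | interpolators, minus $\tau^2$ | $1$ | $1$ | $\psi^{-1}$ |
| $\tau=0$ | classical | $\psi^{-1/2}$ | $\psi^{-1/2}$ | $\psi^{-2}$ |
| $\tau=0$ | interpolators | $\psi^{-1}$ | $\psi^{-2}$ | $\psi^{-2}$ |

We draw three conclusions.

1. **Two Gaps Are Caused by the Norm.** Measure the linear and nonlinear parts of the predictor separately. Then the classical bound stays finite on noisy data, and the interpolator bound comes within a factor $\alpha$ of the risk on noiseless data.

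2. **Two Gaps Hold for Every Norm.** No norm improves the classical rate $\psi^{-1/2}$ on noiseless data. When the signal is stronger than the noise and $\psi$ is large, no norm brings the interpolator bound below $\alpha\mathcal R$. A version of this barrier holds at finite width and for other learning rules.

3. **Oscillation Breaks the Barrier.** For an activation whose frequency grows with $d$, there is a norm whose interpolator bound is $\tau^2+O(\alpha\tau^2/\log\psi)$. Thus a bound with an arbitrarily loose constant in its radius can prove consistency.

### 1.1 Related work

**Uniform convergence over interpolators.** Zhou et al. (2020) showed that, in a Gaussian junk features model, the worst interpolator in the Euclidean ball has limiting risk $\alpha\tau^2$. Koehler et al. (2021) proved upper bounds for general norms with Gaussian covariates, and expected the same loss $\alpha\tau^2$ in the model of Yang et al. Our optimal norm is close in spirit to their covariance splitting. We confirm their expectation in the nonlinear model, and we solve the optimization over norms at every $\psi$. Kur and Bizeul (2026) and Barzilai and Shamir (2026) study the risk of the exact minimizer of a general norm. Haas et al. (2023) and Karhadkar et al. (2026) prove that approximate minimizers of Sobolev norms are inconsistent in fixed dimension.

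**Limits of generalization bounds.** Nagarajan and Kolter (2019) refuted two-sided bounds by pairing the sample with a second, equally likely sample; see also Negrea et al. (2020). We borrow this idea. As Zhou et al. (2020) point out, their argument produces predictors with low risk and high training error, so it does not restrict one-sided bounds. We need high risk together with zero training error. Our second sample therefore comes from a data-dependent reflection, and is followed by a correction that is small in every norm. Bartlett and Long (2021) and Gastpar et al. (2023) give lower bounds for bounds that must hold over broad families of distributions. Belkin (2021) argues that a bound explaining noisy interpolation would need exact constants. Our results give one setting where this is true and one where it is false.

**Random features and Gaussian equivalence.** In high dimension, nonlinear features often act like linear features plus independent Gaussian noise (El Karoui, 2010; Mei and Montanari, 2022; Hu and Lu, 2023). An arbitrary norm can see more than this approximation retains, and the weights of a very wide model even reveal the training inputs (Iurada et al., 2025). Our example exploits the difference. Adding a high-frequency sinusoid to the activation is an idea of Haas et al. (2023), who used it to obtain benign overfitting in fixed dimension.

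## 2 Problem formulation

### 2.1 Model setup

Let $x_1,\dots,x_n$ and $\theta_1,\dots,\theta_N$ be independent and uniform on $\mathbb S^{d-1}(\sqrt d)$. They form the rows of $X$ and $\Theta$. The labels are $y=X\beta+\varepsilon$, where $\varepsilon\sim\mathcal N(0,\tau^2I_n)$ and $\beta$ is uniform on $\mathbb S^{d-1}(F)$ with $F>0$. For $a\in\mathbb R^N$ put
$$f_a(x)=\sum_{j=1}^N a_j\,\sigma(\langle\theta_j,x\rangle/\sqrt d),\qquad Z=\sigma(X\Theta^{\mathsf T}/\sqrt d),$$
$$R(a)=\tau^2+\mathbb E_x\big(f_a(x)-\langle\beta,x\rangle\big)^2,\qquad \widehat R_n(a)=|y-Za|^2/n .$$
We write $|\cdot|$ for the Euclidean norm and $|\cdot|_{\rm op}$ for the operator norm. The minimum norm interpolator is $a_{\min}=Z^\dagger y$.

**Admissible norms.** Let $\|\cdot\|$ be a norm on $\mathbb R^N$, one for each $d$. It may depend measurably on $\Theta$ and on all parameters of the model, but not on $(X,\beta,\varepsilon)$. We call it *admissible* if
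$$\mathbb P(\|a_{\min}\|\le 1)\to1 .$$
In particular, any high-probability bound on a norm of $a_{\min}$ that holds for all targets of length $F$ gives an admissible norm after rescaling.

**Uniform convergence bounds.** For fixed $\alpha>1$, define
$$U=\sup_{\|a\|^2\le\alpha}\big(R(a)-\widehat R_n(a)\big),\qquad T=\sup_{\|a\|^2\le\alpha,\ Za=y}R(a).$$

### 2.2 High dimensional regime

We let $d\to\infty$ with $n/d\to\psi$ and $N/d\to\infty$. The ratio $N/d$ may grow arbitrarily slowly, as in the kernel regime of Yang et al., or arbitrarily fast. The limits $\mathcal U_\star,\mathcal T_\star,\mathcal R$ are given in Section 4. Throughout, $s=\sqrt\alpha$ and $\kappa=\psi^{-1/2}$. "With high probability" means with probability tending to one.

## 3 Optimal power laws and separations

We first describe what the formulae give as $\psi\to\infty$ with the other parameters fixed. These statements are proved in Appendix D.

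### 3.1 Kernel regime with noiseless data

Let $\tau=0$, and let $\lambda$ be the constant in Assumption 1. Then
$$\psi^2\mathcal R\to\lambda^2F^2,\qquad \frac{\mathcal T_\star}{\mathcal R}\to\alpha,\qquad \sqrt\psi\,\mathcal U_\star\to 2\max_{m^2+p^2\le\alpha F^2}p\sqrt{(F-m)^2+p^2}. \tag{1}$$
With the right norm, the interpolator bound has the same sample complexity as the risk. No norm does this for the classical bound.

### 3.2 Kernel regime with noisy data

Let $\tau>0$ and $\rho_{\max}^2=\tau^2+(1+s)^2F^2$. Then
$$\psi(\mathcal R-\tau^2)\to\tau^2,\qquad \mathcal T_\star\to\min\{\alpha\tau^2,\rho_{\max}^2\},\qquad \mathcal U_\star\to\rho_{\max}^2-(\rho_{\max}-s\tau)_+^2 . \tag{2}$$
For small $\tau$ the last limit is about $2s(1+s)\tau F$. This is far below the risk of the zero predictor, so the classical bound is no longer vacuous.

For the Euclidean norm, the limit of the interpolator bound is at most $\alpha\tau^2$. By (2), that norm is therefore already optimal in this limit when $\tau\le F$. Moreover, if $\tau<F$ and $\psi$ is large enough, then
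$$\mathcal T_\star\ge\alpha\mathcal R\quad\text{for all }\alpha>1. \tag{3}$$
To recover the excess risk $\psi^{-1}$ with any norm, one must know the radius to relative accuracy $O(1/\psi)$.

## 4 Main theorems

### 4.1 Modeling assumptions

**Assumption 1 (Activation).** The function $\sigma$ is Lipschitz and does not depend on $d$. For $g\sim\mathcal N(0,1)$,
$$\mathbb E\sigma(g)=0,\qquad \mu_1:=\mathbb E[g\sigma(g)]\ne0,\qquad \mu_\star^2:=\mathbb E\sigma(g)^2-\mu_1^2>0 .$$
We set $\lambda=\mu_\star^2/\mu_1^2$.

**Assumption 2 (Kernel regime).** $n/d\to\psi\in(0,\infty)$ and $N/d\to\infty$.

Assumption 1 covers the centered ReLU. We do not need the invertibility and exchange-of-limits assumptions of Yang et al.

### 4.2 From arbitrary norms to two constraints

Let $\Lambda$ follow the Marchenko–Pastur law with mean one and ratio $\psi$. This is the limiting spectral law of $GG^{\mathsf T}/d$ for a standard Gaussian $G\in\mathbb R^{n\times d}$. Define
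$$B^2=\psi\,\mathbb E\frac{\Lambda(F^2\Lambda+\tau^2)}{(\Lambda+\lambda)^2},\qquad H^2=\lambda^2\,\mathbb E\frac{F^2\Lambda+\tau^2}{(\Lambda+\lambda)^2},\qquad M=F\psi\,\mathbb E\frac{\Lambda}{\Lambda+\lambda},$$
and $\mathcal R=\tau^2+F^2-2FM+B^2$. The number $B$ is the length of the linear part of $f_{a_{\min}}$, and $M$ is its component along $\beta$. The number $H$ is the root mean square of the nonlinear part on the training set.

For $m\in\mathbb R$ and $p\ge0$, put
$$\rho(m,p)=\sqrt{\tau^2+(F-m)^2+p^2},\qquad \Delta(m,p)=\rho(m,p)-\kappa p .$$
A linear predictor with component $m$ along $\beta$ and orthogonal component of length $p$ has risk $\rho^2$. The first proposition shows that every admissible ball contains predictors with such linear parts.

**Proposition 1.** Let Assumptions 1 and 2 hold, and let $\|\cdot\|$ be admissible. Fix $\eta>0$ and $(m,p)$ with $m\neq F$, $p\geq 0$ and $m^2+p^2<\alpha B^2$. With high probability there is an $a$ with
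$$\|a\|^2\le\alpha,\qquad R(a)\ge\rho^2-\eta,\qquad \widehat R_n(a)^{1/2}\le(|\Delta|-sH)_++\eta .$$
If $\tau>0$ and $|\Delta|<sH$, then $a$ can be chosen with $Za=y$ exactly.

The second proposition shows that one norm admits nothing worse. Let $\Pi$ be the orthogonal projector onto $\ker\Theta^{\mathsf T}$, and define
$$\|a\|_\star=\max\Big\{\frac{|\mu_1\Theta^{\mathsf T}a|}{B\sqrt d},\ \frac{\mu_\star\sqrt{N/n}\,|\Pi a|}{H}\Big\}.$$

**Proposition 2.** Under Assumptions 1 and 2, $\|a_{\min}\|_\star\to1$ and $R(a_{\min})\to\mathcal R$ in probability. Let $s_d\to s$. To each $a$ with $\|a\|_\star\le s_d$ one can assign $(m,p)$ so that, uniformly in $a$,
$$m^2+p^2\le\alpha B^2+o_{\mathbb P}(1),\qquad R(a)=\rho^2+o_{\mathbb P}(1),\qquad \widehat R_n(a)^{1/2}\ge\Delta-sH-o_{\mathbb P}(1).$$

### 4.3 Expressions of $\mathcal U_\star$ and $\mathcal T_\star$

**Definition 1.** With both maxima taken over $p\ge0$ and $m^2+p^2\le\alpha B^2$, let
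$$\mathcal U_\star=\max\big\{\rho^2-(\Delta-sH)_+^2\big\},\qquad \mathcal T_\star=\max\big\{\rho^2:\ \Delta\le sH\big\}.$$

**Theorem 1 (The best norm).** Let Assumptions 1 and 2 hold, and let $\alpha>1$.

(a) Every admissible norm satisfies $U\ge\mathcal U_\star-o_{\mathbb P}(1)$. It satisfies $T\ge\mathcal T_\star-o_{\mathbb P}(1)$ if $\tau>0$, and $T\ge\mathcal R-o_{\mathbb P}(1)$ if $\tau=0$.

(b) For some deterministic $\eta_d\to0$, the norm $\|\cdot\|_\star/(1+\eta_d)$ is admissible. It satisfies $U\le\mathcal U_\star+o_{\mathbb P}(1)$ and $T\le\mathcal T_\star+o_{\mathbb P}(1)$.

To prove (a), we construct another sample with exactly the law of the true one. Its minimum norm interpolator lies in the unit ball, whatever the norm is. We can prescribe the directions of its linear part and of its residuals while moving a typical input by only $O(1)$. The nonlinear part of a fixed activation barely registers such a move.

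### 4.4 Other activations and finite width

If the nonlinear part does register moves of size $O(1)$, the barrier in (2) disappears.

**Theorem 2 (An example with no constant barrier).** Fix $\mu_1\neq0$ and $\mu_\star,\tau,F>0$. Let $n/d\to\psi$ and $N\ge d^{10}$, and use the activation
$$\sigma_d(u)=\mu_1u+\sqrt2\,\mu_\star\sin(d^5u).$$
Then $R(a_{\min})\to\mathcal R$ in probability. For all sufficiently large $\psi$, there is an admissible norm such that, for every $\alpha>1$,
$$T\le\tau^2+\frac{50\,\alpha\tau^2}{\log\psi}+o_{\mathbb P}(1).$$

This model has the same limiting $\mu_1$ and $\mu_\star$, the same linearized kernel matrix and the same risk as the model in Theorem 1. So the optimum over norms is not determined by the Gaussian equivalent model.

For a fixed smooth activation, changing the width or the learning rule does not help, as long as the bound tolerates training error $O(1/n)$.

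**Theorem 3 (Any width and any rule).** Let $\sigma$ be fixed, with bounded first and second derivatives. Let $n/d\to\psi\in(0,\infty)$ and $N\ge n$. Assume $0<(\alpha-1)\tau^2<F^2$, and put $F_0^2=(F^2+\tau^2)/\alpha-\tau^2$. Let $\mathcal K\subset\mathbb R^N$ be any set depending only on $\Theta$.

Suppose that at signal strength $F_0$ some learning rule returns, with high probability, an interpolator $a'\in\mathcal K$ with $|a'|^2\le Cd/N$. Then at signal strength $F$, with high probability, $s\mathcal K$ contains an $a$ with
$$n\widehat R_n(a)=O_{\mathbb P}(1),\qquad R(a)\ge\alpha\tau^2-o_{\mathbb P}(1).$$

The three theorems are proved in Appendices D, E and F.

## 5 Discussions

We have computed how far the bounds of Yang et al. can be lowered by a change of norm. Two of the four gaps shrink by a power of the sample size. The other two keep their order for every norm.

**What the norm may know.** Some restriction on the class is necessary. A class that depends on $\beta$ could consist of the predictors of low risk, and one-sided uniform convergence would then be trivially tight (Zhou et al., 2020). Apart from the sample, we hide only the direction of $\beta$.

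**What is not determined.** For $\tau=0$, Theorem 1 places the best interpolator bound between $\mathcal R$ and $\mathcal T_\star$. This fixes its rate but not its constant. Proposition 1 shows that $\mathcal T_\star$ is the exact value if training error $o(1)$ is allowed. When $N/d$ stays bounded, we have the lower bound of Theorem 3 but no exact formula. In Theorem 2 the powers of $d$ are not optimized, and we do not know whether $1/\log\psi$ is the best rate.

## A Definitions and preliminary estimates

In the appendices, $O$ and $o$ are understood in probability. For vectors they refer to the Euclidean norm, and for matrices to the operator norm. The standard facts (G1)–(G7) are stated in Appendix G. Assumptions 1 and 2 are in force in Appendices A–D.

### A.1 Linear and nonlinear parts

Let $x$ be uniform on $\mathbb S^{d-1}(\sqrt d)$, with first coordinate $x^{(1)}$. Put $\nu=\mathbb E[x^{(1)}\sigma(x^{(1)})]$, so that $\nu\to\mu_1$. Define
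$$\tilde\sigma(u)=\sigma(u)-\nu u,\qquad \Phi=\tilde\sigma(X\Theta^{\mathsf T}/\sqrt d),\qquad \ell(a)=\nu\,\Theta^{\mathsf T}a/\sqrt d,$$
$$k(\langle x,x'\rangle/d)=\mathbb E_\theta\big[\tilde\sigma(\langle\theta,x\rangle/\sqrt d)\,\tilde\sigma(\langle\theta,x'\rangle/\sqrt d)\big].$$
The function $\tilde\sigma(\langle\theta,\cdot\rangle/\sqrt d)$ is orthogonal to all linear functions. Hence
$$Za=X\ell(a)+\Phi a,\qquad R(a)=\tau^2+|\ell(a)-\beta|^2+a^{\mathsf T}k(\Theta\Theta^{\mathsf T}/d)\,a, \tag{4}$$
and the last term is nonnegative.

**Lemma 1.** (i) The first four derivatives of $k$ are bounded on $[-\frac12,\frac12]$, uniformly in large $d$. Also $k'(0)=O(1/d)$.

(ii) If $W$ has $n'\asymp d$ independent rows uniform on $\mathbb S^{d-1}(\sqrt d)$, then $\mathbb E|k(WW^{\mathsf T}/d)-\mu_\star^2I|_{\rm op}\to0$.

*Proof.* By (G1), $k=c_0+\sum_{l\ge2}c_l\Gamma_l$, where $c_l\ge0$, $\sum_l c_l=k(1)\to\mu_\star^2$ and $c_0=(\mathbb E\sigma(x^{(1)}))^2$. Integration by parts gives
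$$\mathbb E[x^{(1)}f(x^{(1)})]=\mathbb E\big[f'(x^{(1)})(d-(x^{(1)})^2)\big]/(d-1).$$
With $f$ from (G2), this yields $\mathbb E\sigma(x^{(1)})=\mathbb E[f'(x^{(1)})((x^{(1)})^2-1)]/(d-1)$. So $c_0=O(d^{-2})$, and (ii) follows from (G1).

For (i), use Laplace's formula in (G1). We have $|t+\mathrm i\sqrt{1-t^2}\,v|^2=1-(1-t^2)(1-v^2)$. So for $|t|\le\frac12$, the first four derivatives of $(t+\mathrm i\sqrt{1-t^2}\,v)^l$ are at most $C(1-v^2)^{-4}$, uniformly in $l$. This bound has bounded expectation for large $d$.

Finally, $t=\langle x,x'\rangle/d$ is symmetric and satisfies $\mathbb E[tk(t)]=0$, $\mathbb Et^2=1/d$ and $\mathbb Et^4=O(d^{-2})$. Taylor expansion of $k$ at zero gives $|k'(0)|/d\le C\,\mathbb Et^4$. ∎

**Lemma 2.** We have
$$\Theta^{\mathsf T}\Theta/N=I+o(1),\quad \Phi\Theta/N=o(1),\quad \Phi\Phi^{\mathsf T}/N=\mu_\star^2I+o(1),\quad k(\Theta\Theta^{\mathsf T}/d)=o(N/d).$$

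*Proof.* Condition on $X$, and note that $|X|_{\rm op}\le C\sqrt d$ with high probability. The vectors $(\theta_j,\tilde\sigma(X\theta_j/\sqrt d))\in\mathbb R^{d+n}$ are i.i.d. They are $O(1)$-Lipschitz functions of $\theta_j$, and their mean has length $\sqrt{nc_0}=o(1)$. By concentration on the sphere they are $O(1)$-subgaussian. Their second moment matrix is $\mathrm{diag}(I,k(XX^{\mathsf T}/d))$. The first three claims follow from (G3) and Lemma 1(ii).

For the last claim, fix $J$ and split $[N]$ into $\lceil N/(Jd)\rceil$ blocks of size at most $Jd$. The norm of a positive semidefinite matrix is at most the sum of the norms of its diagonal blocks. Lemma 1(ii) then gives $\limsup\,(d/N)\,\mathbb E|k(\Theta\Theta^{\mathsf T}/d)|_{\rm op}\le\mu_\star^2/J$. Let $J\to\infty$. ∎

In particular, $ZZ^{\mathsf T}/N=\nu^2XX^{\mathsf T}/d+\mu_\star^2I+o(1)$. So $Z$ has full row rank with high probability, and
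$$Z=O(\sqrt N),\qquad Z^\dagger=O(1/\sqrt N),\qquad |\ell(a)|\le O(\sqrt{N/d})\,|a|. \tag{5}$$

### A.2 Gaussian coordinates

Let $\omega=(G,\gamma,e,\xi,\zeta)$ have independent standard Gaussian entries, with $G\in\mathbb R^{n\times d}$, $\gamma,\xi\in\mathbb R^d$ and $e,\zeta\in\mathbb R^n$. Let $D$ be diagonal, with $D_i$ the length of the $i$-th row of $G$ divided by $\sqrt d$. Then $D=I+o(1)$. We generate the sample by
$$X=D^{-1}G,\qquad \beta=F\gamma/|\gamma|,\qquad \varepsilon=\tau e .$$
The vectors $\xi,\zeta$ are auxiliary. The group $\mathsf O(n)\times \mathsf O(d)$ preserves the law of $\omega$ under the action
$$(P,Q)\,\omega=(PGQ^{\mathsf T},Q\gamma,Pe,Q\xi,P\zeta).$$
We use four properties of random vectors.

- A function of $\omega$ with values in $\mathbb R^n$ or $\mathbb R^d$ is **equivariant** if this action multiplies it by $P$ or $Q$, respectively.
- A vector is **linear** if it is a sum of a bounded number of terms $cLz$. Here $z\in\{\gamma,e,\xi,\zeta\}$, the matrix $L=O(1)$ depends only on $(G,\Theta)$, and $c=O(1)$ is an arbitrary random scalar.
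- A vector is **negligible** if it is $o(1)$ plus a linear vector in which each term has $c=o(1)$ or $L=o(1)$. A negligible vector is $o(\sqrt n)$.
- A vector $w\in\mathbb R^n$ is **spread** if $n^{-1}\sum_i|w_i|^q=O(1)$ for every $q\geq 1$. Then $\max_i|w_i|=O(n^\eta)$ for every $\eta>0$.

Sums and entrywise products of spread vectors are spread. An equivariant vector in $\mathbb R^n$ of length $O(\sqrt n)$ has a rotation invariant law, so it is spread.

### A.3 A surrogate for the minimum norm interpolator

Put $\lambda_d=\mu_\star^2/\nu^2$ and $\bar y=G\beta+\varepsilon$. Define
$$\bar r=\lambda_d(GG^{\mathsf T}/d+\lambda_dI)^{-1}\bar y,\qquad \bar b=G^{\mathsf T}\bar r/(\lambda_dd).$$
Then $G\bar b+\bar r=\bar y$. The vectors $\sqrt d\,\bar b$ and $\bar r$ are linear and equivariant, and $y-\bar y=(X-G)\beta$ is negligible. The Marchenko–Pastur theorem and concentration of Gaussian quadratic forms give
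$$|\bar b|\to B,\qquad |\bar r|/\sqrt n\to H,\qquad \langle\bar b,\beta\rangle/F\to M. \tag{6}$$

For $b\in\mathbb R^d$ and $r\in\mathbb R^n$, set
$$A(b,r)=\frac1N\Big(\frac{\sqrt d}{\nu}\,\Theta b+\frac1{\mu_\star^2}\Phi^{\mathsf T}Dr\Big).$$
Multiplying out and using Lemma 2, we get
$$ZA(b,r)=Gb+r+E_1\sqrt d\,b+E_2r,\qquad \ell(A(b,r))=b+o(1)\,(|b|+|r|/\sqrt n), \tag{7}$$
where the matrices $E_1,E_2=o(1)$ depend only on $(G,\Theta)$.

Let $\bar a=A(\bar b,\bar r)$. Since $X^{\mathsf T}D=G^{\mathsf T}$, we have $\bar a=Z^{\mathsf T}D\bar r/(N\mu_\star^2)$, which lies in the row space of $Z$. With (7) and (5), this gives
$$a_{\min}-\bar a=Z^\dagger(y-Z\bar a),\qquad y-Z\bar a\ \text{ is negligible},\qquad a_{\min}-\bar a=o(\sqrt{d/N}). \tag{8}$$

### A.4 Training error of linear predictors

For $b\in\mathbb R^d$, write $m(b)=\langle b,\beta\rangle/F$ and $p(b)=|b-m(b)\beta/F|$. The value $\Delta$ is known from least squares on a sphere (Fyodorov and Tublin, 2022). We also need a near-minimizer with extra structure.

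**Lemma 3.** (i) Uniformly over $|b|\le C$, we have $|y-Xb|/\sqrt n\ge\Delta(m(b),p(b))-o(1)$.

(ii) Fix $m\ne F$, $p\ge0$ and $\eta>0$. There is an equivariant $b$, depending only on $(G,\gamma,e)$, such that $\sqrt d\,b$ is linear and $m(b)=m$. Moreover, $p(b)$ and $|\bar y-Gb|/\sqrt n$ converge to constants within $\eta$ of $p$ and $|\Delta(m,p)|$, respectively.

*Proof.* (i) Up to $o(\sqrt n)$, the vector $y-Xb$ equals $[G,e]z$, where $z=(\beta-b,\tau)$ has length $\rho$. Condition on $\beta$ and apply (G4) to
$$\min_{|b|\le C}\max_{|u|=1}\big\{u^{\mathsf T}[G,e]z-\sqrt n\,\Delta\big\}.$$
The comparison quantity is $\min_b\{\rho|g|+\langle h,z\rangle-\sqrt n\,\Delta\}$. We have $|g|=\sqrt n+O(1)$, and $\langle h,z\rangle\ge-p(b)\sqrt d-O(1)$ uniformly in $b$. So the comparison quantity is at least $-O(1)$.

(ii) Let $w=(1-m/F)G\beta+\varepsilon$. Then $|w|/\sqrt n\to\rho_0:=\rho(m,0)>0$. Given $\beta$, the vector $w$ is independent of the restriction of $G$ to $\beta^\perp$. Apply (G5) to this restriction, starting from $u_1=w/|w|$. We obtain orthonormal $u_j\in\mathbb R^n$ and orthonormal $v_j\in\beta^\perp$ such that, for fixed $j$,
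$$Gv_j/\sqrt n=\kappa u_j+u_{j+1}+o(1).$$
The recursion only applies $G/\sqrt d$ or its transpose, subtracts bounded multiples of $\beta$ and of earlier vectors, and rescales by bounded factors. By induction, $\sqrt d\,u_j$ and $\sqrt d\,v_j$ are linear and equivariant.

Put $t=p/\rho<1$ and $z_j=\rho_0t(-t)^{j-1}$, so that $\sum_{j\geq1}z_j^2=p^2$. For $b=m\beta/F+\sum_{j\le J}z_jv_j$ we get
$$\frac{\bar y-Gb}{\sqrt n}=(1-\kappa t)\Big(\rho_0u_1-\sum_{j<J}z_ju_{j+1}\Big)-z_Ju_{J+1}+o(1).$$
As $J\to\infty$, the limiting length of this vector tends to $|1-\kappa t|\rho=|\Delta|$. Take $J$ large and fixed. ∎

## B Proof of Proposition 1

### B.1 A second sample with prescribed output

**Lemma 4.** Let $\sqrt d\,b$ and $r$ be linear and equivariant, with $|b|\to B$ and $|r|/\sqrt n\to H$. There is a function $\omega'$ of $\omega$, with the same law as $\omega$, such that $\bar a'=\bar a(\omega',\Theta)$ satisfies
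$$\ell(\bar a')=b+o(1),\qquad Z\bar a'-(Gb+r)\ \text{ is negligible}.$$
Here $Z$ and $G$ belong to the original sample.

*Proof.* **Step 1: construction.** Let $P=I-2q_1q_1^{\mathsf T}$ be the reflection taking $\bar r/|\bar r|$ to $r/|r|$. Let $Q=I-2q_2q_2^{\mathsf T}$ be the reflection taking $\bar b/|\bar b|$ to $b/|b|$. Each $q_l$ is the normalized difference of the two unit vectors, and is set to zero in degenerate cases. Put $g(\omega)=(P,Q)$ and $\omega'=g(\omega)\omega$.

Equivariance gives $g(h\omega)=hg(\omega)h^{-1}$ for every group element $h$. For an independent Haar element $h$, it follows that
$$\omega'\overset d=g(h\omega)h\omega=hg(\omega)\omega\overset d=h\omega\overset d=\omega .$$

Mark objects built from $\omega'$ with a prime. By (6), $\bar b'=Q\bar b=\chi_1b$ and $\bar r'=P\bar r=\chi_2r$ for scalars $\chi_1,\chi_2\to1$. The claim about $\ell$ follows from (7) applied to $\omega'$. Also,
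$$\bar a'=A(\chi_1b,\chi_2r)+\frac{\chi_2}{N\mu_\star^2}\big(\Phi^{\mathsf T}(D'-D)r+(\Phi'-\Phi)^{\mathsf T}c\big),\qquad c:=D'r .$$
By (7), $ZA(\chi_1b,\chi_2r)-(Gb+r)$ is negligible. It remains to prove
$$Z\Phi^{\mathsf T}(D'-D)r/N=o(1),\qquad Z(\Phi'-\Phi)^{\mathsf T}c/N=o(1). \tag{9}$$

**Step 2: displacement of the inputs.** We have $G'-G=\sum_{l=1}^2u^l(v^l)^{\mathsf T}$, where
$$u^1=-2\sqrt n\,q_1,\quad v^1=G^{\mathsf T}q_1/\sqrt n,\quad u^2=-2PGq_2,\quad v^2=q_2 .$$
Here $v^l=O(1)$. The vectors $u^l$, $Gv^l$ and $r$ are equivariant of length $O(\sqrt n)$, so they are spread. Expanding the squared row lengths shows that $d(D_i'^2-D_i^2)$ is spread, and hence so is $d(D_i'-D_i)$. Thus $(D'-D)r=O(\sqrt n/d)$, which proves the first part of (9).

The displacement of the $i$-th input is
$$\delta_i:=x_i'-x_i=\varrho_ix_i+\sum_l(u_i^l/D_i')\,v^l,\qquad \varrho_i=D_i/D_i'-1, \tag{10}$$
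and $d\varrho$ is spread. So there is a spread vector $w$ with entries at least $1$ such that
$$|c_i|\le w_i,\qquad |\delta_i|\le w_i,\qquad |\langle x_i,\delta_j\rangle|\le w_iw_j .$$

Let $t_{ij}=\langle x_i,x_j\rangle/d$. Then $\max_{i\ne j}|t_{ij}|=O(d^{-0.4})$, so Lemma 1(i) applies to all off-diagonal expansions below. Let $K$ have zero diagonal and off-diagonal entries $k'(t_{ij})$. Then
$$K=k'(0)(\mathbf 1\mathbf 1^{\mathsf T}-I)+k''(0)(XX^{\mathsf T}/d-I)+K^{\rm rem},\qquad |K^{\rm rem}_{ij}|\le Ct_{ij}^2\,\mathbf 1_{i\neq j}.$$
The remainder has Frobenius norm $O(1)$. Hence $K=O(1)$.

**Step 3: the mean.** Given $\omega$, the second vector in (9) is the average of the i.i.d. vectors $\sigma(X\theta_j/\sqrt d)V(\theta_j)$, where
$$V(\theta)=\sum_ic_i\big[\tilde\sigma(\langle\theta,x_i'\rangle/\sqrt d)-\tilde\sigma(\langle\theta,x_i\rangle/\sqrt d)\big].$$
The $i$-th entry of its mean is $\sum_jc_j[k(\langle x_i,x_j'\rangle/d)-k(t_{ij})]$. Since $\tilde\sigma$ is Lipschitz,
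$$0\le k(1)-k(\langle x_i,x_i'\rangle/d)\le C|\delta_i|^2/d. \tag{11}$$
Use (11) for $j=i$ and Taylor's formula for $j\ne i$. The entry equals
$$\frac1d\sum_jK_{ij}c_j\langle x_i,\delta_j\rangle+O(w_i^3/d),$$
uniformly in $i$. The error vector is $O(\sqrt n/d)$.

Now insert (10) into the sum. The radial part has entries $\sum_jK_{ij}t_{ij}\varrho_jc_j$. By Cauchy–Schwarz these are uniformly $O(d^{-0.4}\sqrt n/d)$, so this part has length $O(d^{-0.4})$. Each of the other two parts is
$$d^{-1}\,\mathrm{diag}(Xv^l)\,K\,(c_ju_j^l/D_j')_{j\le n}=O(n^{0.1}\sqrt n/d).$$
So the mean is $o(1)$.

**Step 4: the variance.** We have $\sup_\theta|\sigma(X\theta/\sqrt d)|^2=O(n)$. The total conditional variance is therefore at most $O(n/N)\,\mathbb E_\theta V^2$, where
$$\mathbb E_\theta V^2=\sum_{i,j}c_ic_j\Big[k\Big(\frac{\langle x_i',x_j'\rangle}d\Big)-k\Big(\frac{\langle x_i,x_j'\rangle}d\Big)-k\Big(\frac{\langle x_i',x_j\rangle}d\Big)+k(t_{ij})\Big].$$
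By (11), the diagonal contributes $O(1)$. For $i\ne j$, the first-order terms in $\langle x_i,\delta_j\rangle$ and $\langle\delta_i,x_j\rangle$ cancel. The bracket is then $K_{ij}\langle\delta_i,\delta_j\rangle/d+O(w_i^2w_j^2/d^2)$. These terms contribute at most
$$\frac{|K|_{\rm op}}d\sum_ic_i^2|\delta_i|^2+\frac C{d^2}\Big(\sum_iw_i^3\Big)^2=O(1).$$
Since $n/N\to0$, Chebyshev's inequality completes the proof of (9). ∎

### B.2 Removing the residual in an arbitrary norm

A residual of length $o(\sqrt n)$ need not be cheap to fit in an arbitrary norm. A negligible residual is.

**Lemma 5.** Let $\tau>0$, let $\|\cdot\|$ be admissible, and let $v\in\mathbb R^n$ be negligible. Then $\|Z^\dagger v\|=o(1)$.

*Proof.* Condition on $(G,\Theta)$. The set $\mathcal C=\{v:\|Z^\dagger v\|\le1\}$ is closed, convex and symmetric. By (G6) and admissibility,
$$\mathbb P(\tau e\in\mathcal C\mid G,\Theta)\ge\mathbb P(y\in\mathcal C\mid G,\Theta)\to1 .$$
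Consider a term $cLz$ of $v$. The Gaussian vector $Lz$ has covariance at most $|L|_{\rm op}^2I$. By (G6) again, $\|Z^\dagger Lz\|\le|L|_{\rm op}/\tau$ with high probability. So this term contributes at most $|c||L|_{\rm op}/\tau=o(1)$.

With high probability, $\mathcal C$ also contains the Euclidean ball of radius $\tau$. Otherwise it lies in a slab of half-width $\tau$, which contains $\tau e$ with probability below $0.7$. This handles the $o(1)$ part of $v$. ∎

### B.3 Completing the proof

Take $b$ from Lemma 3(ii), with a sufficiently small tolerance. Then $|b|\to B_0<sB$, and $\tau^2+|b-\beta|^2\ge\rho^2-\eta/2$ with high probability. Also $|\bar y-Gb|/\sqrt n\to h$, where $h$ is as close to $|\Delta|$ as we wish. Choose $\vartheta\in[0,1]$ with
$$H_0:=\vartheta h<sH,\qquad (1-\vartheta)h\le(|\Delta|-sH)_++\eta/2 .$$
If $|\Delta|<sH$, we arrange $h<sH$ and take $\vartheta=1$. Put $r=\vartheta(\bar y-Gb)$, and fix $s_0<s$ with $B_0<s_0B$ and $H_0<s_0H$. Define
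$$b_\pm=\frac b{s_0}\pm\sqrt{B^2-B_0^2/s_0^2}\,\frac{\xi}{\sqrt d},\qquad r_\pm=\frac r{s_0}\pm\sqrt{H^2-H_0^2/s_0^2}\;\zeta .$$
Since $(\xi,\zeta)$ is independent of $(b,r)$, both pairs satisfy the hypotheses of Lemma 4. Let $\omega_\pm$ and $\bar a_\pm$ be the resulting samples and surrogates, and put $a^0=s_0(\bar a_++\bar a_-)/2$. Then
$$\ell(a^0)=b+o(1),\qquad Za^0-(Gb+r)\ \text{ is negligible}. \tag{12}$$

For the first claim, take $a=s_0(a_{\min}(\omega_+)+a_{\min}(\omega_-))/2$. Each pair $(\omega_\pm,\Theta)$ has the law of $(\omega,\Theta)$, and the norm depends only on $\Theta$. So $\|a\|\le s_0$ with high probability. By (8), $a-a^0=o(\sqrt{d/N})$. By (5) and (12), $\ell(a)=b+o(1)$ and $\widehat R_n(a)^{1/2}\to(1-\vartheta)h$. The bound on $R(a)$ follows from (4).

For the second claim, $\vartheta=1$, so $Gb+r=\bar y$ and $y-Za^0$ is negligible. By (8) and Lemma 5, $\|\bar a\|\le1+o(1)$. The same holds for $\bar a_\pm$, by equality in law. Now take
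$$a=a^0+Z^\dagger(y-Za^0).$$
This vector interpolates exactly. Lemma 5 gives $\|a\|\le s_0+o(1)$, and (5) gives $\ell(a)=b+o(1)$. Apply (4) once more. ∎

## C Proof of Proposition 2

Lemma 2 gives $(I-\Pi)\Phi^{\mathsf T}=\Theta(\Theta^{\mathsf T}\Theta)^{-1}\Theta^{\mathsf T}\Phi^{\mathsf T}=o(\sqrt N)$. Therefore
$$|\Pi\bar a|=\frac{|\Pi\Phi^{\mathsf T}D\bar r|}{N\mu_\star^2}=\frac{H+o(1)}{\mu_\star}\sqrt{\frac nN}.$$
Together with (6)–(8), this shows $\|a_{\min}\|_\star\to1$.

Suppose $\|a\|_\star\le s_d$. By Lemma 2, uniformly in $a$,
$$|\ell(a)|\le sB+o(1),\qquad |a|=O(\sqrt{d/N}),$$
$$|\Phi a|\le|\Phi|_{\rm op}|\Pi a|+o(\sqrt N)|a|\le\sqrt n\,(sH+o(1)).$$
Assign $m=m(\ell(a))$ and $p=p(\ell(a))$. By (4) and the last claim of Lemma 2, $R(a)=\rho^2+o(1)$. By (4) and Lemma 3(i), $\widehat R_n(a)^{1/2}\ge\Delta-sH-o(1)$. Finally, $\ell(a_{\min})=\bar b+o(1)$, so (6) gives $R(a_{\min})\to\mathcal R$. ∎

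## D Proof of Theorem 1 and of the power laws

Put $\bar p=\sqrt{B^2-M^2}$. Lemma 3(i) at $b=\bar b$, together with (6), gives
$$\Delta(M,\bar p)\le H. \tag{13}$$
So $(M,\bar p)$ satisfies both $m^2+p^2<\alpha B^2$ and $\Delta<sH$.

### D.1 Upper bound

Since $\|a_{\min}\|_\star\to1$, a sufficiently slowly vanishing $\eta_d$ makes the norm admissible. Relax $\alpha B^2$ and $sH$ in Definition 1 by $\eta$. By Proposition 2, the relaxed maxima bound $U$ and $T$ up to $o(1)$. By compactness, they tend to $\mathcal U_\star$ and $\mathcal T_\star$ as $\eta\to0$. This proves (b).

### D.2 Lower bound

A maximizer of either problem in Definition 1 has $\Delta\ge0$. Indeed, if $\Delta<0$ then $p>0$, and we can decrease $m$ slightly while keeping $m^2+p^2$ fixed. This keeps $\Delta<0$ and increases $\rho^2=\tau^2+F^2-2Fm+m^2+p^2$.

Approximate a maximizer for $\mathcal U_\star$ by points with $m\ne F$ and $m^2+p^2<\alpha B^2$. The first claim of Proposition 1 gives $U\ge\mathcal U_\star-o(1)$.

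The function $\Delta$ is convex. Move a maximizer for $\mathcal T_\star$ slightly toward $(M,\bar p)$, and perturb $m$ if necessary. This gives points arbitrarily close to it with $m\ne F$, $m^2+p^2<\alpha B^2$ and $|\Delta|<sH$. For $\tau>0$, the second claim of Proposition 1 gives $T\ge\mathcal T_\star-o(1)$. For $\tau=0$, admissibility gives $T\ge R(a_{\min})$ with high probability. ∎

### D.3 Power laws

For $\psi>1$, the variable $\Lambda$ is zero with probability $1-1/\psi$, and otherwise lies in $[(\sqrt\psi-1)^2,(\sqrt\psi+1)^2]$. Hence, as $\psi\to\infty$, we have $B,M\to F$ and $H\to\tau$. If $\tau=0$, then $\psi H\to\lambda F$. Also
$$\mathcal R-\tau^2=\psi\,\mathbb E\Big[\frac{\lambda^2F^2+\tau^2\Lambda}{(\Lambda+\lambda)^2}\,\mathbf 1_{\Lambda>0}\Big],$$
which gives the limits for $\mathcal R$.

Suppose $\tau>0$. On the half-disc of radius $sF$, the function $\rho$ takes all values in $[\tau,\rho_{\max}]$. Since $\Delta\to\rho$ uniformly on bounded sets, (2) follows.

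Suppose $\tau=0$. The point $(F-sH,0)$ is feasible for large $\psi$, and $\Delta\ge(1-\kappa)\rho$. So $\alpha H^2\le\mathcal T_\star\le\alpha H^2/(1-\kappa)^2$. The objective of $\mathcal U_\star$ equals $2\kappa p\rho+O(1/\psi)$ uniformly. This proves (1).

For (3), note that $2FM\ge F^2+\tau^2$ for large $\psi$ when $\tau<F$. Take
$$p=s\bar p,\qquad m=F-\sqrt{\alpha\tau^2+\alpha(F-M)^2-\tau^2}.$$
The square root lies between $F-M$ and $sM$, so $|m|\le sM$. At this point $\rho^2=\alpha\mathcal R$, and $\Delta=s\Delta(M,\bar p)\le sH$ by (13). The point is feasible, which proves (3).

Finally, consider the Euclidean ball of radius $s|a_{\min}|$. Lemma 2, (6) and (8) give $\mu_\star^2(N/n)|a_{\min}|^2\to H^2+\lambda B^2/\psi$. So on this ball $|\Phi a|^2/n\le\alpha(H^2+\lambda B^2/\psi)+o(1)$. As in Appendix C, for $\psi>1$ its interpolators have risk at most $\alpha(H^2+\lambda B^2/\psi)/(1-\kappa)^2+o(1)$. This tends to $\alpha\tau^2$. ∎

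## E Proof of Theorem 2

In this appendix, put $\varphi(u)=\sqrt2\mu_\star\sin(d^5u)$ and $\ell(a)=\mu_1\Theta^{\mathsf T}a/\sqrt d$. Write $f_a=\langle\ell(a),\cdot\rangle+h_a$, and let $\mathrm{dist}(x,x')=\min\{|x-x'|,|x+x'|\}$. With high probability, distinct training inputs have $\mathrm{dist}\ge1$. Define $\bar b,\bar r$ as before, with $\lambda$ in place of $\lambda_d$.

### E.1 The nonlinear part is a sum of narrow spikes

Let
$$S(x,x')=\frac1N\sum_j\sigma_d(\langle\theta_j,x\rangle/\sqrt d)\,\varphi(\langle\theta_j,x'\rangle/\sqrt d).$$
With $J(t)=\mathbb E\cos(t\theta^{(1)})$, its expectation is
$$\mu_1\frac{\langle x,x'\rangle}d\,\mathbb E[\theta^{(1)}\varphi(\theta^{(1)})]+\mu_\star^2\big[J(d^{9/2}|x-x'|)-J(d^{9/2}|x+x'|)\big].$$
The density of $\theta^{(1)}$, and its product with $u$, have total variation bounded uniformly in $d$. So $|J(t)|\le C/t$, and the first term is $O(d^{-5})$.

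The summands of $S$ are bounded by $C\sqrt d$ and have Lipschitz constants polynomial in $d$. Apply Hoeffding's inequality on a net of size $e^{Cd\log d}$. This gives $\sup|S-\mathbb ES|\le Cd\sqrt{\log d/N}$ with high probability. The same bound holds separately for the part of $S$ coming from the linear term of $\sigma_d$. Thus, with high probability,
$$|S|\le\mu_\star^2+d^{-3},\qquad |S(x,x)-\mu_\star^2|\le d^{-3},\qquad |S(x,x')|\le d^{-3}\ \text{ if }\mathrm{dist}(x,x')\ge1/d,$$
and the part coming from the linear term is at most $d^{-3}$ everywhere.

It follows that $ZZ^{\mathsf T}/N=\mu_1^2XX^{\mathsf T}/d+\mu_\star^2I+o(1)$. Write $a_{\min}=Z^{\mathsf T}c/N$. Then
$$\mu_\star^2c=\bar r+o(\sqrt n),\qquad \ell(a_{\min})=\bar b+o(1),\qquad h_{a_{\min}}=\sum_ic_iS(x_i,\cdot).$$
Since $\sum_i|c_i|=O(n)$, we get, uniformly in $z$,
$$|h_{a_{\min}}(z)|\le\mu_\star^2\sum_i|c_i|\,\mathbf 1\{\mathrm{dist}(z,x_i)<1/d\}+O(d^{-2}). \tag{14}$$
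The caps in (14) have exponentially small total measure. So $\|h_{a_{\min}}\|_{L^2}=O(d^{-2})$, and $R(a_{\min})\to\mathcal R$ by (6). Also $|a_{\min}|^2=\langle c,y\rangle/N=o(1)$.

### E.2 The norm

An error in the linear part creates large residuals at inputs that lie far out in the direction of the error. We choose a norm that inspects those inputs.

Put $\delta=\psi^{-1/3}$, and define $t$ by $\mathbb P(|g|\ge t)=\delta$ for $g\sim\mathcal N(0,1)$. For large $\psi$ we have $t^2\ge\frac12\log\psi$. Define a seminorm by
$$[h]^2=\sup_{u,\mathcal Z}\frac1{n\delta}\sum_{z\in\mathcal Z}h(z)^2 .$$
The supremum is over unit vectors $u$ and sets $\mathcal Z\subset\mathbb S^{d-1}(\sqrt d)$ of at most $n$ points. The points must have pairwise $\mathrm{dist}\ge1$ and satisfy $|\langle z,u\rangle|\ge t$. The norm is
$$\|a\|=\max\big\{|a|,\ d\,\|h_a\|_{L^2},\ [h_a]/(2\tau)\big\}.$$

Let $I_u=\{i:|\langle x_i,u\rangle|\ge t\}$, and define $I_u^+$ in the same way with threshold $t-1/d$. The sets $\{x:|\langle x,u\rangle|\ge t'\}$ form a class of VC dimension $O(d)$. By (G7), uniformly in $u$, both $|I_u|/n$ and $\sum_{i\in I_u^+}\varepsilon_i^2/(n\tau^2)$ are within $C\psi^{-1/2}+o(1)$ of $\delta$.

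With $W=GG^{\mathsf T}/d$, we also have
$$\bar r-\varepsilon=\lambda(W+\lambda I)^{-1}G\beta-W(W+\lambda I)^{-1}\varepsilon .$$
Since $W$ has rank at most $d$, this vector has length at most $(\sqrt\lambda F/2+\tau+o(1))\sqrt d$. Both $\psi^{-1/2}$ and $\psi^{-1}$ are much smaller than $\delta$ for large $\psi$. So, with high probability, for all $u$,
$$|I_u|\ge\frac{n\delta}2,\qquad \sum_{i\in I_u^+}\varepsilon_i^2\le2\tau^2n\delta,\qquad \sum_{i\in I_u^+}\mu_\star^4c_i^2\le3\tau^2n\delta. \tag{15}$$

### E.3 Admissibility and the risk bound

Take any pair $(u,\mathcal Z)$ as above. Each $z\in\mathcal Z$ is within $\mathrm{dist}<1/d$ of at most one $x_i$, and each $x_i$ is that close to at most one $z$. Every index matched in this way lies in $I_u^+$. By (14) and (15), $[h_{a_{\min}}]\le\sqrt3\,\tau+o(1)$. So the norm is admissible.

Now let $Za=y$ and $\|a\|\le s$. Write $\beta-\ell(a)=\varrho u$ with $\varrho\ge0$ and $|u|=1$. Interpolation means that
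$$\varrho\langle x_i,u\rangle=h_a(x_i)-\varepsilon_i .$$
The set $\{x_i:i\in I_u\}$ is allowed in the definition of $[h_a]$. Taking Euclidean norms over $I_u$ and using (15), we obtain
$$\varrho\,t\sqrt{n\delta/2}\le(2s+\sqrt2)\,\tau\sqrt{n\delta}.$$
Hence $\varrho^2\le24\alpha\tau^2/t^2\le48\alpha\tau^2/\log\psi$. Finally, $R(a)\le\tau^2+(\varrho+s/d)^2$. ∎

## F Proof of Theorem 3

**The coupling.** Put $t=\tau\sqrt{\alpha-1}$. Let $\beta'$ be uniform on $\mathbb S^{d-1}(F_0)$, and let $u$ be a uniform unit vector orthogonal to it. Independently, draw standard Gaussian $G'\in\mathbb R^{n\times d}$ and $g\in\mathbb R^n$, and draw $\varepsilon\sim\mathcal N(0,\tau^2I)$. Set
$$\varepsilon'=(\varepsilon+tg)/s,\qquad \beta=s\beta'+tu,\qquad G=G'+(g-G'u)u^{\mathsf T}.$$
After row normalization, $(G',\beta',\varepsilon')$ is a sample at strength $F_0$, and $(G,\beta,\varepsilon)$ is a sample at strength $F$. Given the first sample and $\Theta$, the vector $u$ is still uniform on the unit sphere of $\beta'^\perp$.

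By construction, $G\beta+\varepsilon=s(G'\beta'+\varepsilon')$. The vectors $\sqrt d(D_i-1)$, $\sqrt d(D_i'-1)$, $G\beta$ and $G'\beta'$ are spread. Hence $y-sy'=O(1)$. Let $a'\in\mathcal K$ be the output of the rule on the first sample, and take $a=sa'$.

**Training error.** As a function on $\mathbb R^d$, $f_{a'}$ has Lipschitz constant at most $C|a'||\Theta|_{\rm op}/\sqrt d=O(1)$. As in (10), $x_i=x_i'+\varrho_ix_i'+w_iu$, where $d\varrho$ and $w$ are spread. Taylor's formula gives
$$|f_{a'}(x_i)-f_{a'}(x_i')|\le O(\sqrt d)|\varrho_i|+|w_i\langle\nabla f_{a'}(x_i'),u\rangle|+\frac{Cw_i^2}d\sum_j|a_j'|\langle\theta_j,u\rangle^2 .$$
Since $u$ is conditionally uniform, $\sqrt d\,\langle\nabla f_{a'}(x_i'),u\rangle$ is spread. For the same reason, the last sum is $O(\sum_j|a_j'|)=O(\sqrt d)$. So each of the three terms has Euclidean norm $O(1)$ over $i$. Therefore $Za'-y'=O(1)$, and so $y-Za=O(1)$.

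**Risk.** We have $\ell(a')=O(1)$, so $\langle\ell(a'),u\rangle=o(1)$. Identity (4) does not require Assumption 1 or 2, and it gives
$$R(a)\ge\tau^2+\langle\beta-s\ell(a'),u\rangle^2=\tau^2+t^2-o(1)=\alpha\tau^2-o(1).\qquad ∎$$

## G Technical background

**(G1) Gegenbauer polynomials.** Let $\Gamma_l$ be the Gegenbauer polynomials for $\mathbb S^{d-1}$, normalized by $\Gamma_l(1)=1$. A kernel of the form $k$ expands as $\sum_l c_l\Gamma_l$, where $c_l$ is the squared $L^2$ norm of the degree-$l$ component of the activation. Laplace's formula states that
$$\Gamma_l(t)=\mathbb E\big(t+\mathrm i\sqrt{1-t^2}\,v\big)^l,$$
where $v$ is one coordinate of a uniform unit vector in $\mathbb R^{d-1}$. For $W$ as in Lemma 1,
$$\mathbb E\sup_{l\ge2}|\Gamma_l(WW^{\mathsf T}/d)-I|_{\rm op}^2\to0 .$$
This is Proposition 3 of Ghorbani et al. (2021), in the form stated in the appendix of Yang et al. (2021).

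**(G2) Stein's equation.** If $\sigma$ is $L$-Lipschitz with Gaussian mean zero, then $f'(u)-uf(u)=\sigma(u)$ has a bounded solution with $|f'|\le L$ (Chen et al., 2011, Lemma 2.4).

**(G3) Second moment matrices.** Take $N\ge q$ i.i.d. vectors in $\mathbb R^q$ with bounded subgaussian norm. With probability at least $1-2e^{-cq}$, their empirical second moment matrix is within $C\sqrt{q/N}$ of its mean in operator norm (Vershynin, 2012, Theorem 5.39 and Remark 5.40).

**(G4) Gordon's inequality.** Let $z$ and $u$ range over compact sets, let $\phi$ be continuous, and let $G,g,h$ be independent and standard Gaussian. For every $t$,
$$\mathbb P\Big(\min_z\max_u\{u^{\mathsf T}Gz+\phi(z,u)\}<t\Big)\le2\,\mathbb P\Big(\min_z\max_u\{|z|\langle g,u\rangle+|u|\langle h,z\rangle+\phi(z,u)\}\le t\Big).$$
No convexity is required (Thrampoulidis et al., 2015).

**(G5) Bidiagonalization.** Let $G$ be an $n\times q$ standard Gaussian matrix, and let $u_1$ be an independent unit vector. Put $v_0=0$, and define unit vectors by
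$$\chi_jv_j=G^{\mathsf T}u_j-\chi_{j-1}'v_{j-1},\qquad \chi_j'u_{j+1}=Gv_j-\chi_ju_j,$$
with $\chi_j,\chi_j'>0$. Both families are orthonormal. The variables $\chi_j^2$ and $\chi_j'^2$ are chi-squared with $q-j+1$ and $n-j$ degrees of freedom (Dumitriu and Edelman, 2002).

**(G6) Anderson's inequality.** Let $z$ be a centered Gaussian vector, let $w$ be independent of it, and let $\mathcal C$ be convex and symmetric. Then $\mathbb P(z+w\in\mathcal C)\le\mathbb P(z\in\mathcal C)$. In particular, decreasing the covariance of $z$ cannot decrease $\mathbb P(z\in\mathcal C)$ (Anderson, 1955).

**(G7) VC classes.** Let $(x_i,w_i)$ be i.i.d. with $\mathbb Ew_1^2<\infty$, and let $E$ range over a class of sets of VC dimension $V$. Then
$$\mathbb E\sup_E\Big|\frac1n\sum_iw_i\mathbf 1_E(x_i)-\mathbb E[w_1\mathbf 1_E(x_1)]\Big|\le C\sqrt{\frac{V\,\mathbb Ew_1^2}{n}}$$
(van der Vaart and Wellner, 1996, Theorems 2.6.7 and 2.14.1). By the Efron–Stein inequality, the supremum has variance $O(1/n)$.
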